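\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\gper}{\gamma_{\rm per}}
\newcommand{\glin}{\gamma_{\rm lin}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Data Informativity with Structural Priors\\ for Stabilization by Periodic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
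Noise-free data and affine prior knowledge can certify that every consistent system is stabilizable while no time-invariant linear controller stabilizes them all. This paper studies when periodic feedback closes this gap. For arbitrary affine priors and state data of full row rank, we prove that one periodic linear controller stabilizes all consistent systems if and only if all \emph{complex} consistent systems are stabilizable. The best worst-case rate of any causal linear controller is then the largest modulus of a complex uncontrollable mode, and a periodic controller attains it. This follows from a formula for the optimal rate that holds for all affine priors and all data, provided that some periodic controller keeps the growth rate bounded over the consistent set. The proviso is necessary for periodic stabilization; we do not obtain a general test for it. Under the same proviso, informativity with known entries or a single-affine prior is decided in polynomial time. For a family of priors in dimension $n$, periodic feedback needs no samples, whereas time-invariant linear feedback of any order needs at least $n/4$.
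\end{abstract}

\section{Introduction}

A controller designed from data must work for every system that could have produced the data. The informativity framework \cite{vanwaarde} makes this requirement precise, and it separates two questions. Data are informative for \emph{stabilizability} if each consistent system admits a stabilizing controller. They are informative for \emph{stabilization} if one controller serves all of these systems. Without prior knowledge the two are closely related. Once the state data have full row rank, the first implies the second, and a static gain suffices.

Zhang et al.\ \cite{source} recently extended the first question to affine priors on the system matrices, such as known entries, symmetry or known row sums. They showed that priors can replace missing excitation in certificates of controllability and stabilizability, and they left controller design open. With priors, however, the link between the two questions breaks. A single known entry can make all consistent systems controllable, with state data of full rank, although no linear time-invariant (LTI) controller of any order stabilizes them all (Example~\ref{ex:integrator}).

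This raises the question studied here: when can a certificate of stabilizability obtained from data and priors be turned into a controller?

We allow the controller to be periodic, while keeping it linear and finite-dimensional. It then turns out that the complex solutions of the data and prior equations matter, even though only the real ones have to be stabilized. The contributions are as follows.

\begin{enumerate}
\item \textbf{The optimal rate under general affine priors.}
Suppose that some periodic controller keeps the growth rate bounded over the consistent set, as is necessary for periodic stabilization. We determine the best worst-case rate over all causal linear controllers, including aperiodic ones with unbounded memory, and construct a periodic controller that attains it (Theorem~\ref{thm:main}).

\item \textbf{From stabilizability to stabilization.}
If the state data have full row rank, then for every affine prior, informativity for periodic stabilization is equivalent to informativity for stabilizability over $\C$ (Theorem~\ref{thm:fullrank}). For a class of priors that includes arbitrary affine constraints on the input matrix, this gives an explicit criterion for all data (Corollary~\ref{cor:alldata}).

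\item \textbf{Known entries and single-affine priors.}
For these priors and arbitrary data, the optimal periodic rate is either infinite or the largest modulus of a complex uncontrollable mode. Whether this modulus is below one is decided in polynomial time (Theorem~\ref{thm:rowwise}). Periodic feedback can save a number of samples proportional to the state dimension (Proposition~\ref{prop:gap}).
\end{enumerate}

One part of the problem remains unsolved. We give a necessary condition and a sufficient condition for bounded growth, but no test that covers all priors when the state data are rank deficient.

Several works design time-invariant controllers from data and prior knowledge. They use multiplier descriptions of the prior \cite{berberich}, a known input matrix \cite{linhuang}, prior stabilizability \cite{shakouri} or, as reported in \cite{source}, known entries \cite{cao}. Controller memory enlarges the families that linear feedback can stabilize \cite{zeng}. Every compact set of stabilizable systems admits a nonlinear dynamic controller, but not always a linear one \cite{nonlinear}. The benefit of periodic feedback for gain margins and for finite families of plants goes back to \cite{kpt}. The closest antecedent of our construction is due to Miller \cite{miller03,miller06}. His linear periodic controllers probe a continuous-time plant to approximate polynomials in its unknown parameters over a compact set. We use this probing idea in an exact form, together with B\'ezout identities as in the theory of systems over rings \cite{sontag}. Exactness is needed because our consistent sets are unbounded.

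Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:limits} derives limits on all linear controllers. Section~\ref{sec:general} treats general affine priors, and Section~\ref{sec:rowwise} treats known entries and single-affine priors. Section~\ref{sec:noise} considers a class of noisy data, and Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notations.}
We write $M^*$ for the conjugate transpose, $M^\dagger$ for the pseudoinverse and $\rho(M)$ for the spectral radius. The symbol $\col$ denotes vertical stacking, and $E_n=[I_n,0_{n\times m}]$. A matrix $M$ is unipotent if $M-I$ is nilpotent. The supremum of an empty set of nonnegative numbers is $0$. For a vector polynomial $p(z)=\sum_jp_jz^j$, put $p[M]=\sum_jM^jp_j$. Then $(zI-M)^{-1}p(z)$ is a polynomial if and only if $p[M]=0$, and $(qp)[M]=q(M)\,p[M]$ for every scalar polynomial $q$.

\section{Problem formulation}\label{sec:problem}

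\subsection{System dynamics, data and prior knowledge}

Consider the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
with unknown $W=[A,B]$. We observe $T\ge0$ transitions. The states, inputs and successor states form the columns of $X_p$, $U_p$ and $X_f$, and $Z_p=\col(X_p,U_p)$. As in \cite{source}, an \emph{affine prior} is a finite set of linear equations, not necessarily homogeneous, in the entries of $W$. A \emph{single-affine prior} has the form $S_\ell WS_r=Q$.

A system is \emph{consistent} if it satisfies the prior and $WZ_p=X_f$. The true system is assumed to be consistent. The consistent systems therefore form a nonempty affine space
\begin{equation}\label{eq:family}
W(\theta)=[A(\theta),B(\theta)]=W_0+\sum_{i=1}^l\theta_i\Delta_i,\qquad\theta\in\R^l,
\end{equation}
whose space of directions we denote by $\mathcal L$. Letting $\theta$ range over $\C^l$ gives the complex solutions of the same equations.

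\begin{definition}
A number $\lambda\in\C$ is a \emph{complex uncontrollable mode} if $\rank(\lambda E_n-W(\theta))<n$ for some $\theta\in\C^l$. The supremum of the moduli of these modes is denoted by $\lambda_*$. The data are \emph{informative for stabilizability over $\C$} if $\lambda_*<1$.
\end{definition}

The set of modes is a projection of an algebraic variety, so it is finite or cofinite. Hence $\lambda_*<1$ holds exactly when every complex consistent system is stabilizable. Strong informativity for stabilizability in \cite{source} is the same requirement for real $\theta$.

\subsection{Linear controllers and informativity for stabilization}

A \emph{causal linear controller} is a law $u(t)=\sum_{j=0}^tK_{t,j}x(j)$ with arbitrary real gains that do not depend on $\theta$. It gives $x(t)=\Phi_t(\theta)x(0)$, where $\Phi_t$ is a matrix polynomial of degree at most $t$ in $\theta$. Its \emph{rate} is
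\[
\sup_{\theta\in\R^l}\ \limsup_{t\to\infty}\|\Phi_t(\theta)\|^{1/t}.
\]
Let $\glin$ be the infimum of these rates.

A \emph{periodic controller} has a state $\xi\in\R^\nu$, with $\nu\ge0$, and real gains $K_t=K_{t+N}$:
\[
\col(u(t),\xi(t+1))=K_t\,\zeta(t),\qquad\zeta=\col(x,\xi).
\]
It is thus a periodic static gain for the augmented system
\begin{equation}\label{eq:aug}
\zeta(t+1)=\hat A\zeta(t)+\hat B\hat u(t),\qquad \hat A=\diag(A,0),\quad\hat B=\diag(B,I_\nu).
\end{equation}
LTI controllers are the case $N=1$. The monodromy matrix is
\[
\Psi(\theta)=(\hat A+\hat BK_{N-1})\cdots(\hat A+\hat BK_0),
\]
and the rate of a periodic controller is defined as $\sup_{\theta\in\R^l}\rho(\Psi(\theta))^{1/N}$. Let $\gper$ be the infimum of these rates. Taking $\xi(0)=0$ shows that $\glin\le\gper$.

\begin{definition}
The data are \emph{informative for periodic stabilization} if some periodic controller satisfies $\rho(\Psi(\theta))<1$ for all $\theta\in\R^l$. They are \emph{informative for bounded growth} if $\gper<\infty$.
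\end{definition}

\begin{lemma}\label{lem:constant}
If a periodic controller has finite rate, then $\det(zI-\Psi(\theta))$ does not depend on $\theta\in\C^l$. In particular, the data are informative for periodic stabilization if and only if $\gper<1$.
\end{lemma}

\begin{proof}
The coefficients of the determinant are polynomials in $\theta$ that are bounded on $\R^l$.
\end{proof}

A periodic controller of rate $0$ is deadbeat for every consistent system. The next two examples show that time variation helps, and that real informativity is not enough.

\begin{example}\label{ex:integrator}
Let $n=2$ and $m=1$. With zero input we observe the consecutive states $(0,1)$, $(1,1)$, $(2,1)$. The prior says that the second entry of $B$ is $1$. The consistent systems are
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}\theta\\1\end{bmatrix},
\]
and all of them are controllable. Suppose that an LTI controller stabilizes them all. By Lemma~\ref{lem:constant} and the matrix determinant lemma, the response of $u$ to $x(0)=e_1$, $\xi(0)=0$ vanishes at $\theta=0$. Then $x(t)=e_1$ for all $t$, a contradiction.

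Now apply $u=-x_2$ at even times and $u=-x_1$ at odd times. Then $x(1)=(a,0)$ for some $a$, $x(2)=((1-\theta)a,-a)$, and $x(3)=0$ for every $\theta$.
\end{example}

\begin{example}\label{ex:complex}
Let the consistent systems be
\[
A=2I_2,\qquad B=\begin{bmatrix}1&\theta\\-\theta&1\end{bmatrix}.
\]
Since $\det B=1+\theta^2$, the data are strongly informative for controllability in the sense of \cite{source}. But $\lambda_*=2$, and Proposition~\ref{prop:lower} below shows that every causal linear controller has rate at least $2$.
\end{example}

\begin{problem}
Determine $\glin$ and $\gper$ under affine priors, and characterize informativity for periodic stabilization.
\end{problem}

\section{Limits of linear feedback}\label{sec:limits}

We first show that a rate achieved on the real consistent systems is also achieved on the complex ones. No uniformity in $\theta$ of the transient is assumed.

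\begin{lemma}\label{lem:complexify}
Suppose that a causal linear controller has rate $\gamma<\infty$. Then:
\begin{enumerate}
\item there is a constant $c$ with $t^{-1}\log\|\Phi_t(\theta)\|\le c\log(2+\|\theta\|)$ for all $t\ge1$ and $\theta\in\C^l$;
\item $\limsup_t\|\Phi_t(\theta)\|^{1/t}\le\gamma$ for all $\theta\in\C^l$;
\item $\Delta_A$ is nilpotent whenever $[\Delta_A,0]\in\mathcal L$.
\end{enumerate}
\end{lemma}

The proof applies the Poisson formula to the unknown parameters and is given in the Appendix.

\begin{proposition}\label{prop:lower}
For every affine prior and all data, $\lambda_*\le\glin\le\gper$.
\end{proposition}

\begin{proof}
If $v^*(\lambda E_n-W(\theta))=0$ with $v\ne0$, then $v^*\Phi_t(\theta)=\lambda^tv^*$ for every controller. Apply Lemma~\ref{lem:complexify}(2).
\end{proof}

Lemma~\ref{lem:complexify}(3) is a necessary condition for bounded growth. A sufficient condition comes from controlled invariant subspaces \cite{wonham}. Put $\mathcal V_0=\{0\}$. Let $\mathcal V_{j+1}$ be the largest subspace $\mathcal V\subseteq\R^n$ such that every $x\in\mathcal V$ admits an input $u$ with
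\begin{equation}\label{eq:recursion}
W_0\col(x,u)\in\mathcal V,\qquad\Delta_i\col(x,u)\in\mathcal V_j\quad(i=1,\dots,l).
\end{equation}
These subspaces increase with $j$, and each is computed by the usual invariant subspace algorithm.

\begin{proposition}\label{prop:bounded}
If $\mathcal V_n=\R^n$, then some static gain has finite rate.
\end{proposition}

\begin{proof}
Choose a basis adapted to the chain. For a basis vector $x$ that first appears in $\mathcal V_{j+1}$, let $Kx$ be an input satisfying \eqref{eq:recursion} with $\mathcal V=\mathcal V_{j+1}$. In this basis $A(\theta)+B(\theta)K$ is block triangular, and its diagonal blocks do not depend on $\theta$.
\end{proof}

\section{Data informativity for stabilization with general affine priors}\label{sec:general}

This section shows how to improve any periodic controller of finite rate, however large, to an optimal one.

\subsection{Lifting and lost poles}

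Fix a periodic controller $(K_t)$ of finite rate and period $N$, and put $d=n+\nu$. By Lemma~\ref{lem:constant},
\[
\chi(z)=\det(zI-\Psi(\theta))=\sum_{i=0}^da_iz^{d-i}
\]
is a known real polynomial. Apply $\hat u(t)=K_t\zeta(t)+v(t)$ to \eqref{eq:aug}, with a new input $v$. Let $\eta(k)=\zeta(kN)$, and let $\mathbf y(k)$ and $\mathbf v(k)$ stack $\zeta(t)$ and $v(t)$ over $kN\le t<(k+1)N$. This gives the lifted system
\begin{equation}\label{eq:lifted}
\eta(k+1)=\Psi\eta(k)+\Gamma\mathbf v(k),\qquad\mathbf y(k)=C\eta(k)+D\mathbf v(k),
\end{equation}
whose matrices are real polynomials in $\theta$. The first block of $C$ is the identity, so the system is observable. The matrix $D$ is strictly block lower triangular. Write the transfer matrix as
\[
G_\theta(z)=C(zI-\Psi)^{-1}\Gamma+D=\frac{1}{\chi(z)}\sum_{i=0}^dH_i(\theta)z^{d-i}.
\]
Identify a transfer matrix of this form with its coefficients $(H_0,\dots,H_d)$, and let $\mathcal G$ be the closure of $\{G_\theta:\theta\in\C^l\}$. For the image of a complex polynomial map, the Euclidean and Zariski closures coincide \cite{mumford}. Thus $\mathcal G$ is an algebraic variety, and it is invariant under conjugation.

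We use two standard facts about a realization with characteristic polynomial $\chi$. Both follow because the least common denominator of all minors of a transfer matrix is the characteristic polynomial of a minimal realization \cite{kailath}. The empty minor, equal to $1$, is included.
\begin{itemize}
\item[(F1)] The product of $\chi$ with any minor of the transfer matrix is a polynomial.
\item[(F2)] If the realization is observable, these products all vanish at $\mu$ if and only if $\mu$ is an uncontrollable eigenvalue.
\end{itemize}
For $G\in\mathcal G$, let $\pi_\alpha(G,z)$ be $\chi(z)$ times the minor of $G(z)$ indexed by $\alpha$. By (F1) and continuity, it is a polynomial in $z$. Its coefficients are real polynomials in $H_0,\dots,H_d$, since division by a power of $\chi$ is a real-linear operation.

\begin{definition}
A root $\mu$ of $\chi$ is a \emph{lost pole} if there is a $G\in\mathcal G$ with $\pi_\alpha(G,\mu)=0$ for all $\alpha$.
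\end{definition}

In words, a pole is lost if its multiplicity drops below that in $\chi$ for some limit of complex consistent transfer matrices. For rational data, priors and gains, the lost poles can be computed by elimination.

\subsection{The optimal rate}

\begin{theorem}\label{thm:main}
Consider any affine prior and any data that are informative for bounded growth. Fix any periodic controller of finite rate, with period $N$. Then
\begin{equation}\label{eq:main}
\glin=\gper=\sup\{|\mu|^{1/N}:\mu\text{ is a lost pole}\},
\end{equation}
and some periodic controller attains this rate.

Consequently, arbitrary data are informative for periodic stabilization if and only if they are informative for bounded growth and no pole with $|\mu|\ge1$ is lost.
\end{theorem}

\begin{proof}
The Appendix shows that $\glin\ge|\mu|^{1/N}$ for every lost pole $\mu$. Here we construct a periodic controller whose rate is the right-hand side of \eqref{eq:main}. We describe one of its periods, in lifted time and from the initial state $\eta=\eta(0)$.

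\emph{Step 1: signals that a linear controller can compute.}
Call a function of $(\theta,\eta)$ \emph{available} once it equals a fixed real-linear combination of the outputs measured so far. Let $\mathcal A\subseteq\R[\theta]$ be the unital algebra generated by the entries of $H_0,\dots,H_d$. Let $\mathcal K$ be the $\mathcal A$-module generated by the entries of $C\Psi^j\eta$, $0\le j<d$. We claim that any finite subset of $\mathcal K$ can be made available by some time $M$ at which $\eta(M)=\Psi^M\eta$.

First apply $\mathbf v=0$ for $d$ steps. This makes the generators of $\mathcal K$ available. Since $\chi(\Psi)=0$ and $\chi$ is known, the whole future free response $C\Psi^k\eta$ is available as well.

Now suppose that $\eta(k)=\Psi^k\eta$ and that $s$ is a vector with available entries. Apply the \emph{probe}
\begin{equation}\label{eq:probe}
\mathbf v(k+i)=a_is,\qquad i=0,\dots,d.
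\end{equation}
Its contribution to $\eta(k+d+1)$ is $\chi(\Psi)\Gamma s=0$, so the state returns to the free trajectory. The outputs measured in the meantime are
\[
\mathbf y(k+i)=C\Psi^{k+i}\eta+H_i(\theta)s.
\]
Hence every $H_i(\theta)s$ becomes available. Taking $s=\sigma e_j$, we can multiply any available scalar $\sigma$ by any generator of $\mathcal A$. Finitely many probes therefore prove the claim.

\emph{Step 2: an input that cancels the poles that are not lost.}
Factor $\chi=\chi_1\chi_2$ into monic polynomials, where $\chi_2$ collects the lost poles with their full multiplicities in $\chi$. The factors are real and coprime. Choose a real polynomial $e$ with $e\equiv1\bmod\chi_1$ and $e\equiv0\bmod\chi_2$. Then $\Pi=e(\Psi)$ is the spectral projector for $\chi_1$. We construct a vector polynomial $w(z)$ with coefficients in $\mathcal K$ such that
\begin{equation}\label{eq:cancel}
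\Pi\eta+(\Gamma w)[\Psi]=0\qquad\text{for all }\theta,\eta.
\end{equation}

The polynomials $\chi_1$ and $\pi_\alpha$ have no common zero on $\mathcal G\times\C$. Apply Hilbert's Nullstellensatz on this variety, substitute $G=G_\theta$, and take the real parts of the coefficients. This gives $c_0,c_\alpha\in\mathcal A[z]$ with
\begin{equation}\label{eq:bezout}
c_0\chi_1+\sum_\alpha c_\alpha\pi_\alpha=1.
\end{equation}

Put $G=G_\theta$ and $f(z)=C(zI-\Psi)^{-1}\Pi\eta$. The polynomial $\chi f$ has coefficients in $\mathcal K$. Also $\chi_1f$ is a polynomial, because $\chi_1(\Psi)\Pi=0$. The matrix $[G,f]$ has a realization with state matrix $\Psi$, so by (F1), $\chi$ times any of its minors is a polynomial. If a minor of order $j$ involves the last column, this polynomial is a minor of $[\chi G,\chi f]$ divided by $\chi^{j-1}$. Its coefficients therefore lie in $\mathcal K$.

Let $\alpha$ consist of the rows $I$ and the columns $J$. Define $w^\alpha$ to be zero outside $J$ and
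\[
w^\alpha_J=-\chi\,\adj(G_{IJ})f_I .
\]
By Cramer's rule and the previous paragraph, $w^\alpha$ is a polynomial with coefficients in $\mathcal K$. The $i$th entry of $\pi_\alpha f+Gw^\alpha$ is
\[
\chi\det\begin{bmatrix}G_{IJ}&f_I\\G_{iJ}&f_i\end{bmatrix},
\]
which is again a polynomial. Put $w=\sum_\alpha c_\alpha w^\alpha$. By \eqref{eq:bezout},
\[
f+Gw=c_0\chi_1f+\sum_\alpha c_\alpha(\pi_\alpha f+Gw^\alpha)
\]
is a polynomial. Its first block is $(zI-\Psi)^{-1}(\Pi\eta+\Gamma w(z))$, which proves \eqref{eq:cancel}.

\emph{Step 3: the controller.}
Use Step~1 to make the coefficients of $w$ available by time $M$, and put $L=M+d$. Let $\sum_{j<d}r_jz^j$ be the remainder of $z^Lw(z)$ modulo $\chi$. The $r_j$ are real-linear combinations of the coefficients of $w$, so they need no further probes. Apply $\mathbf v(L-1-j)=r_j$ for $0\le j<d$. By \eqref{eq:cancel},
\[
\eta(L)=\Psi^L\eta+\Psi^L(\Gamma w)[\Psi]=\Psi^L(I-\Pi)\eta .
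\]
Repeat this schedule with period $LN$. The controller stores only the finitely many measurements of the current period and discards them at its end. It is therefore a periodic controller, and its additional memory contributes only zero eigenvalues. The nonzero eigenvalues of its monodromy matrix are the numbers $\mu^L$, where $\mu\ne0$ is a lost pole. This gives the required rate.

The last assertion of the theorem follows from Lemma~\ref{lem:constant}.
\end{proof}

The controller never estimates $\theta$. It uses the plant to multiply its own signals by the unknown coefficients $H_i(\theta)$. Only these coefficients are accessible, which explains why the closure $\mathcal G$ enters. The closure cannot be omitted for general priors.

\begin{example}\label{ex:closure}
Let the consistent systems be
\[
A=\begin{bmatrix}0&0\\\theta_2&2\end{bmatrix},\qquad B=\begin{bmatrix}0&\theta_1\\\theta_1&1\end{bmatrix}.
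\]
The zero gain has rate $2$. The left eigenvector $[\theta_2,2]$ for the eigenvalue $2$ gives $[\theta_2,2]B=[2\theta_1,\theta_1\theta_2+2]\ne0$, so $\lambda_*=0$. However, as $\theta_1\to0$ with $\theta_1\theta_2=-2$, the transfer matrix tends to $\diag(0,1/z)$. The pole $2$ is lost, and $\glin=\gper=2$.
\end{example}

\subsection{State data of full rank}

When the state data have full rank, bounded growth is automatic and no closure is needed.

\begin{theorem}\label{thm:fullrank}
Consider any affine prior. Suppose that there is a gain $K$ for which $A_K=A+BK$ is the same for all consistent systems. This holds in particular if $\rank X_p=n$. Then
\[
\glin=\gper=\lambda_*,
\]
and some periodic controller attains this rate. Hence the data are informative for periodic stabilization if and only if they are informative for stabilizability over $\C$. A periodic controller that is deadbeat for all consistent systems exists if and only if $\lambda_*=0$.
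\end{theorem}

\begin{proof}
If $\rank X_p=n$, then $K=U_pX_p^\dagger$ gives $A+BK=X_fX_p^\dagger$. Apply Theorem~\ref{thm:main} to the static gain $K$. Here $G_\theta=(zI-A_K)^{-1}B(\theta)$ is affine in $\theta$, so the set $\{G_\theta:\theta\in\C^l\}$ is closed. By (F2), the lost poles are the uncontrollable eigenvalues of the pairs $(A_K,B(\theta))$ with $\theta\in\C^l$. Feedback does not change uncontrollable eigenvalues, so these are exactly the complex uncontrollable modes.
\end{proof}

For many priors, such a gain $K$ is also necessary.

\begin{assumption}\label{as:isotropic}
Let $\mathcal P$ be the space of directions of the prior alone. There is a subspace $\mathcal S\subseteq\R^n$ such that $\Delta_A\mathcal S=0$ for all $[\Delta_A,\Delta_B]\in\mathcal P$, and $[vv^T,0]\in\mathcal P$ for all $v\perp\mathcal S$.
\end{assumption}

This allows arbitrary affine constraints on $B$, combined with any one of the following: no constraint on $A$, symmetry of $A$, known row sums of $A$, or knowledge of some or all columns of $A$.

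\begin{corollary}\label{cor:alldata}
Let Assumption~\ref{as:isotropic} hold, and let the data be arbitrary. If $\im X_p+\mathcal S=\R^n$, then $\glin=\gper=\lambda_*$. Otherwise $\glin=\gper=\infty$.
\end{corollary}

\begin{proof}
Every element of $\mathcal L$ vanishes on $\im Z_p+(\mathcal S\times\{0\})$. In the first case this subspace contains the graph of a gain $K$, and Theorem~\ref{thm:fullrank} applies. In the second case, take $v\ne0$ orthogonal to $\im X_p+\mathcal S$. Then $[vv^T,0]\in\mathcal L$ and $vv^T$ is not nilpotent, so Lemma~\ref{lem:complexify}(3) gives $\glin=\infty$.
\end{proof}

\begin{remark}
Without priors, Corollary~\ref{cor:alldata} requires $\rank X_p=n$ and $\rank(\lambda X_p-X_f)=n$ for $|\lambda|\ge1$. The pair $(X_fX_p^\dagger,X_f(I-X_p^\dagger X_p))$ is then stabilizable, and \cite[Theorem~16]{vanwaarde} yields a static gain. Time variation therefore enlarges the class of informative data only in the presence of priors.
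\end{remark}

\begin{remark}
For general affine priors, the criterion of Theorem~\ref{thm:fullrank} is decidable but coNP-hard. Given $g_j(\theta)=\theta^TQ_j\theta+\ell_j(\theta)$ with affine $\ell_j$, take $A=2I$ and
\[
B(\theta)=\begin{bmatrix}I_l&-Q_1\theta&\cdots&-Q_k\theta\\\theta^T&\ell_1(\theta)&\cdots&\ell_k(\theta)\end{bmatrix}.
\]
By a Schur complement, $\lambda_*<1$ if and only if the $g_j$ have no common complex zero. The equations $\theta_i^2=\theta_i$ and one linear equation encode Subset Sum.
\end{remark}

\section{Data informativity for stabilization with row-wise priors}\label{sec:rowwise}

\subsection{Known entries and single-affine prior knowledge}

We now identify priors for which the phenomenon of Example~\ref{ex:closure} cannot occur, whatever the data.

\begin{assumption}[Row-wise structure]\label{as:rowwise}
There are a known invertible real matrix $S$ and subspaces $L_1,\dots,L_n$ of row vectors such that $\mathcal L$ consists of all $\Delta$ for which row $j$ of $S\Delta$ lies in $L_j$ for every $j$.
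\end{assumption}

The data equation $S\Delta Z_p=0$ constrains each row separately. Hence Assumption~\ref{as:rowwise} holds with $S=I$ for any pattern of known entries and known row sums. For a single-affine prior, it holds with any invertible $S$ whose rows include a basis of the row space of $S_\ell$.

Fix $\lambda\in\C$, and let $m_j$ be row $j$ of $S(\lambda E_n-W_0)$. Call $i$ \emph{removable} from a set $I\subseteq\{1,\dots,n\}$ containing it if some $r\in\C^{n+m}$ satisfies
\begin{equation}\label{eq:removable}
m_ir=1,\qquad m_jr=0\quad(j\in I\setminus\{i\}),\qquad L_jr=0\quad(j\in I).
\end{equation}
The next lemma is a version of the triangular form for matrices all of whose completions have full rank \cite{huangzhan}. We include its short proof.

\begin{lemma}\label{lem:peel}
Under Assumption~\ref{as:rowwise}, the following are equivalent.
\begin{enumerate}
\item $\lambda$ is not a complex uncontrollable mode.
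\item Every nonempty set $I$ has a removable index.
\item The set $\{1,\dots,n\}$ can be emptied by successive removals.
\item There is a constant matrix $R_\lambda$ such that $(\lambda E_n-W(\theta))R_\lambda$ is unipotent for all $\theta\in\C^l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work with the complex spans of the $L_j$. Suppose that a nonempty $I$ has no removable index. Then each $m_i$ with $i\in I$ is a combination of the other $m_j$, $j\in I$, modulo $\sum_{j\in I}L_j$. The subspace $\{v\in\C^I:\sum_jv_jm_j\in\sum_{j\in I}L_j\}$ thus lies in no coordinate hyperplane, so it contains a vector $v$ without zero entries. Write $\sum_jv_jm_j=\sum_j\delta_j$ with $\delta_j\in L_j$. The rows $m_j-\delta_j/v_j$ are dependent, and they occur together in $S(\lambda E_n-W(\theta))$ for some complex $\theta$. This proves (1)$\Rightarrow$(2).

The implications (2)$\Rightarrow$(3) and (4)$\Rightarrow$(1) are immediate. Given (3), order the rows of $S$ as they are removed, and let the corresponding solutions of \eqref{eq:removable} be the columns of $R$. Then $S(\lambda E_n-W(\theta))R$ is upper triangular with unit diagonal. Hence $R_\lambda=RS$ satisfies (4).
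\end{proof}

\begin{theorem}\label{thm:rowwise}
Let Assumption~\ref{as:rowwise} hold, and let the data be arbitrary.
\begin{enumerate}
\item Either $\gper=\infty$, or $\glin=\gper=\lambda_*$. Hence the data are informative for periodic stabilization if and only if they are informative both for bounded growth and for stabilizability over $\C$.
\item If the data, the prior and $S$ are rational, then whether $\lambda_*<1$ is decidable in polynomial time.
\item If the hypothesis of Theorem~\ref{thm:fullrank} also holds, the rate $\lambda_*$ is attained with period $O(n^4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (1) here, and (2) and (3) in the Appendix. Let $\gper<\infty$, and use the notation of Section~\ref{sec:general}. By Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}, it suffices to show that a root $\mu$ of $\chi$ with $|\mu|^{1/N}>\lambda_*$ is not lost.

Let $P_\theta(z)$ be the matrix of the map
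\[
(\zeta_t,\hat u_t)_{t=0}^{N-1}\longmapsto(\zeta_{t+1}-\hat A\zeta_t-\hat B\hat u_t)_{t=0}^{N-1},\qquad\zeta_N:=z\zeta_0 .
\]
The substitution $\hat u_t=K_t\zeta_t+v_t$ is an invertible change of variables that does not depend on $\theta$. It turns $P_\theta(z)$ into $[P_1(z),-P_2]$, where $\det P_1=\pm\chi$ and $P_1^{-1}P_2=G_\theta$. The maximal minors of $[P_1,-P_2]=P_1[I,-G_\theta]$ are therefore the polynomials $\pm\pi_\alpha(G_\theta,z)$.

Let $\lambda_1,\dots,\lambda_N$ be the $N$th roots of $\mu$. They are distinct, and none is a complex uncontrollable mode. Expand the arguments and the values of $P_\theta(\mu)$ in the sequences $(\lambda_j^t)_{t=0}^{N-1}$. These changes of basis do not depend on $\theta$, and they turn $P_\theta(\mu)$ into the direct sum of the matrices $[\lambda_jI-\hat A,-\hat B]$. Up to a permutation of columns, the $j$th summand is the direct sum of $\lambda_jE_n-W(\theta)$ and $[\lambda_jI_\nu,-I_\nu]$.

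By Lemma~\ref{lem:peel}(4), there is thus a constant matrix $R$ with $\det([P_1(\mu),-P_2]R)=1$ for all $\theta$. The Cauchy--Binet formula gives constants $b_\alpha$ with $\sum_\alpha b_\alpha\pi_\alpha(G_\theta,\mu)=1$ for all $\theta$. This identity extends to $\mathcal G$ by continuity, so $\mu$ is not lost.
\end{proof}

Bounded growth can be certified by Proposition~\ref{prop:bounded}, which does not require $T\ge n$. For a single-affine prior, the remaining condition consists of two rank tests.

\begin{corollary}\label{cor:single}
Consider the prior $S_\ell WS_r=Q$, and suppose that the data are informative for bounded growth, for instance because $\rank X_p=n$. They are informative for periodic stabilization if and only if, for all $|\lambda|\ge1$,
\begin{align*}
\rank[\lambda X_p-X_f,\ I-S_\ell^\dagger S_\ell]&=\rank(\lambda X_p-X_f),\\
\rank[\lambda X_p-X_f,\ \lambda E_nS_r-S_\ell^\dagger Q]&=n .
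\end{align*}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:rowwise}, it suffices to show that the two conditions hold at $\lambda$ exactly when $\lambda$ is not a complex uncontrollable mode. A left null vector of $\lambda E_n-W(\theta)$ satisfies $v^*(\lambda X_p-X_f)=0$. Take any $v\ne0$ with this property, and put $\delta=v^*(\lambda E_n-W_0)$, so that $\delta Z_p=0$.

If $v^*(I-S_\ell^\dagger S_\ell)\ne0$, choose a complex $b\in\ker S_\ell$ with $v^*b=1$. Then $W=W_0+b\delta$ is a complex consistent system, and $v^*(\lambda E_n-W)=0$.

Otherwise, $v^*WS_r=v^*S_\ell^\dagger Q$ for every complex consistent $W$. Then $v$ can be a left null vector only if $\delta S_r=v^*(\lambda E_nS_r-S_\ell^\dagger Q)=0$. If this holds, it is one for $W_0+b\delta$, with any $b$ such that $v^*b=1$.
\end{proof}

Zhang et al.\ give two rank conditions that are sufficient for informativity for stabilizability \cite[Theorem~4 and its corollary]{source}. Taking the free matrices in their proof to be complex shows that those conditions are equivalent to the two above. Under bounded growth, they are therefore necessary and sufficient for design.

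\subsection{Comparison with time-invariant feedback}

Suppose that an LTI controller has finite rate on a family $W_0+\theta_1b_1c_1+\theta_2b_2c_2$, with columns $b_j$ and rows $c_i$. For the closed loop with $W_0$, let $h_{ij}(z)$ be the transfer function from a state disturbance along $b_j$ to $c_i\col(x,u)$. Lemma~\ref{lem:constant} and the matrix determinant lemma give $\det(I-\diag(\theta_1,\theta_2)h(z))\equiv1$, that is,
\begin{equation}\label{eq:lti}
h_{11}=h_{22}=h_{12}h_{21}=0 .
\end{equation}

\begin{proposition}\label{prop:gap}
Let $n=m=2k$, and let the prior be
\[
A=\begin{bmatrix}2I_k&0\\0&-2I_k\end{bmatrix},\qquad B=\begin{bmatrix}I_k&\Theta_1\\\Theta_2&I_k\end{bmatrix},
\]
with $\Theta_1$ and $\Theta_2$ unknown. A controller of period two is deadbeat for all these systems, without any data. If an LTI controller stabilizes all systems consistent with this prior and with $T$ samples, then $T\ge n/4$.
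\end{proposition}

\begin{proof}
Partition $x$, $u$ and $U_p=\col(U_1,U_2)$ conformably. The inputs $u(0)=\col(-x_1(0),x_2(0))$ and $u(1)=-2x(0)$ give $x(2)=0$ for all $\Theta_1,\Theta_2$. This proves the first claim.

For the second, fix a consistent system. Let $F=(F_{ij})$ and $F_x$ be its closed-loop transfer matrices from a state disturbance to $u$ and to $x$. We may add $\theta_1b_1p_2^T$ to $\Theta_1$ and $\theta_2b_2p_1^T$ to $\Theta_2$, for any $b_j\in\R^k$ and any $p_j$ with $p_j^TU_j=0$. For all such choices, \eqref{eq:lti} gives
\[
p_2^TF_{21}b_1=p_1^TF_{12}b_2=0,\qquad(p_1^TF_{11}b_1)(p_2^TF_{22}b_2)=0 .
\]
The two factors of the product involve independent choices, so one of them vanishes for all choices. Suppose that it is the first. Then the columns of $\col(F_{11},F_{21})$ lie in the complex span of $\im U_1\times\im U_2$, which has dimension at most $2T$.

By stability, the identity $(zI-A)F_x-BF=I$ can be evaluated at $z=2$. Its upper left block reads $-[I_k,\Theta_1]\col(F_{11}(2),F_{21}(2))=I_k$. Hence $k\le2T$. The other case is the same, with $z=-2$ and the lower right block.
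\end{proof}

Periodic feedback can also succeed when no LTI controller has finite rate. Thus Proposition~\ref{prop:bounded} is not a necessary condition for bounded growth, even under Assumption~\ref{as:rowwise}.

\begin{example}\label{ex:koszul}
Consider the row-wise family
\[
x_1^+=\theta_1u_1,\qquad x_2^+=\theta_2(x_1+x_3-u_1)+u_2,\qquad x_3^+=x_2 .
\]
For an LTI controller of finite rate, \eqref{eq:lti} makes one column of $h$ vanish. At $\theta=0$, the response of $x_1+x_3$ to $x(0)=e_1$ or to $x(0)=e_2$ would then be zero. But it equals $1$ at time $0$ in the first case, and at time $1$ in the second.

Now apply, with period six, the gains
\[
u=(0,0),\quad(x_3,0),\quad(0,0),\quad(-x_2,0),\quad(0,-x_2),\quad(x_3,0).
\]
Then $x_2(2)=0$. With $a=x_1(2)+x_3(2)$, the next four states are
\[
a(0,\theta_2,0),\quad a(-\theta_1\theta_2,\theta_2^2,\theta_2),\quad a\theta_2^2(0,-\theta_1,1),\quad a\theta_2^2(\theta_1,0,-\theta_1),
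\]
and $x(7)=0$ for every $\theta$.
\end{example}

\section{Extensions with noisy data}\label{sec:noise}

Suppose, as in \cite{eising,source}, that the data were corrupted by process noise lying in a known subspace $\ker E$. The data equation becomes $EWZ_p=EX_f$. Together with an affine prior, it again defines a family of the form \eqref{eq:family}.

\begin{corollary}
For this noise model, Theorem~\ref{thm:main} holds for every affine prior. Parts (1) and (2) of Theorem~\ref{thm:rowwise} hold for every single-affine prior. They also hold for any pattern of known entries if $\ker E$ is spanned by coordinate vectors.
\end{corollary}

\begin{proof}
The proofs use only \eqref{eq:family} and, for Theorem~\ref{thm:rowwise}, Assumption~\ref{as:rowwise}. For a single-affine prior, choose an invertible $S$ whose rows include a basis of the row space of $E$ and a basis of that of $S_\ell$. This is possible for any two subspaces. For known entries, take $S=I$.
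\end{proof}

\section{Conclusions}\label{sec:conclusion}

For noise-free state data of full rank and any affine prior, a certificate of stabilizability yields a stabilizing periodic linear controller exactly when it remains valid over $\C$. For general data, any periodic controller of finite rate can be improved to one that is optimal among all causal linear controllers. Its rate is determined by the lost poles, and under row-wise priors by the complex uncontrollable modes.

We have not determined whether informativity for bounded growth is decidable for arbitrary priors and rank-deficient state data. Example~\ref{ex:koszul} shows that this question does not reduce to time-invariant feedback. The results also concern asymptotic rates only. Transient performance, the shortest possible period and norm-bounded noise remain to be studied.

\section*{Appendix: Proofs of some technical results}

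\noindent\textbf{Proof of Lemma~\ref{lem:complexify}.}
The closed sets $\{\theta\in\R^l:\|\Phi_t(\theta)\|\le(\gamma+1)^t\text{ for all }t\ge j\}$, $j\ge1$, cover $\R^l$. By Baire's theorem, one of them contains a cube. Bernstein's inequality says that a polynomial of degree at most $t$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|s|)^t$ at $s\in\C$. Rescale the cube and apply this in each variable. After enlarging $c$ to cover the finitely many $t<j$, we obtain (1).

Let $d\omega(s)=ds/(\pi(1+s^2))$, a probability measure on $\R$. For $a\in\C$, the Poisson formula gives
\[
\int\log|s-a|\,d\omega(s)=\tfrac12\log\bigl((\operatorname{Re}a)^2+(1+|\operatorname{Im}a|)^2\bigr)\ge\max\{0,\log|\mathrm i-a|\}.
\]
Factoring a nonzero polynomial $p$ with leading coefficient $p_{\rm lc}$, we get
\begin{equation}\label{eq:poisson}
\int\log|p|\,d\omega\ge\max\{\log|p(\mathrm i)|,\ \log|p_{\rm lc}|\}.
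\end{equation}
For real $\theta'$ and $\theta''$, part (1) provides an integrable upper bound. The reverse Fatou lemma then gives
\begin{equation}\label{eq:fatou}
\limsup_{t\to\infty}\frac1t\int\log\|\Phi_t(\theta'+s\theta'')\|\,d\omega(s)\le\log\gamma .
\end{equation}
Apply \eqref{eq:poisson} to an entry of $\Phi_t(\theta'+s\theta'')$ that has largest modulus at $s=\mathrm i$. Together with \eqref{eq:fatou}, this proves (2) at $\theta'+\mathrm i\theta''$.

For (3), let $\theta''$ correspond to the direction $\beta[\Delta_A,0]$, with $\beta>0$. Along this line $B$ is constant. By induction, the coefficient of $s^t$ in $\Phi_t$ is $\beta^t\Delta_A^t$. Now \eqref{eq:poisson} and \eqref{eq:fatou} give $\beta\rho(\Delta_A)\le\gamma$. Since $\beta$ is arbitrary, $\rho(\Delta_A)=0$. \qed

\medskip\noindent\textbf{Proof of the lower bound in Theorem~\ref{thm:main}.}
Let the pole $\mu\ne0$ be lost at $G_*\in\mathcal G$, and let a causal linear controller have rate $\gamma<\infty$. We show that $|\mu|\le\gamma^N$.

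\emph{An arc that tends to $G_*$.}
Take the closure of the graph of $\theta\mapsto G_\theta$ in $\mathbb P^l(\C)\times\mathcal G$. It projects onto $\mathcal G$, and the graph is a dense Zariski open subset of it. Choose a point above $G_*$. If this point lies in the graph, take a constant arc. Otherwise, take an irreducible curve in the closure that passes through the point and meets the graph, and parameterize one of its branches. In both cases we obtain $\theta(\tau)\in\C^l$, holomorphic for small $\tau\ne0$ and meromorphic at $0$, with $G_{\theta(\tau)}\to G_*$ as $\tau\to0$.

\emph{A holomorphic realization along the arc.}
The matrices $D$ and $C\Psi^j\Gamma$ are fixed linear combinations of the $H_i$. Along the arc they are therefore holomorphic at $\tau=0$. The observability matrix $O=\col(C,C\Psi,\dots,C\Psi^{d-1})$ is meromorphic and has full column rank. By the local Smith form, there is a meromorphic matrix $V(\tau)$, invertible for small $\tau\ne0$, such that $\tilde O=OV$ is holomorphic and has full column rank at $0$. Hence $\tilde O$ has a holomorphic left inverse near $0$.

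Put $\tilde\Psi=V^{-1}\Psi V$, $\tilde\Gamma=V^{-1}\Gamma$ and $\tilde C=CV$. Let $\Lambda$ be the constant block companion matrix of $\chi$, so that $O\Psi=\Lambda O$. Then
\[
\tilde O\tilde\Psi=\Lambda\tilde O,\qquad\tilde O\tilde\Gamma=O\Gamma,
\]
and $\tilde C$ is the first block of $\tilde O$. Thus the realization $(\tilde\Psi,\tilde\Gamma,\tilde C,D)$ is holomorphic near $0$. At $\tau=0$ it is an observable realization of $G_*$ with characteristic polynomial $\chi$. By (F2), there is a unit vector $q$ with $q^*\tilde\Psi(0)=\mu q^*$ and $q^*\tilde\Gamma(0)=0$.

\emph{The estimate.}
Apply the given controller to \eqref{eq:aug} as $\hat u=\col(u,0)$. Then $v(t)=\hat u(t)-K_t\zeta(t)$ is a fixed causal linear function of the outputs of \eqref{eq:lifted}. Connect this law to the realization $(\tilde\Psi,\tilde\Gamma,\tilde C,D)$, with initial state $q$. Since $D$ is strictly block lower triangular, the state $\tilde\eta_k(\tau)$ at time $k$ is a polynomial in the entries of the realization. Hence the functions $g_k(\tau)=q^*\tilde\eta_k(\tau)$ are holomorphic on a common disc, and $g_k(0)=\mu^k$.

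For $\tau\ne0$, this loop is similar to the closed loop of the complex system $W(\theta(\tau))$, in which $\xi(t)=0$ for $t\ge1$. On a small circle $|\tau|=\varepsilon$ we thus have $|g_k(\tau)|\le c'\|\Phi_{kN}(\theta(\tau))\|$ for $k\ge1$, with $c'$ independent of $k$ and $\tau$. Since $\log|g_k|$ is subharmonic,
\[
\log|\mu|\le\frac{\log c'}{k}+\frac1{2\pi}\int_0^{2\pi}\frac1k\log\bigl\|\Phi_{kN}(\theta(\varepsilon\mathrm e^{\mathrm i\phi}))\bigr\|\,d\phi .
\]
By Lemma~\ref{lem:complexify}(1), the integrands are uniformly bounded above. By Lemma~\ref{lem:complexify}(2), their upper limit is at most $N\log\gamma$ at every point. The reverse Fatou lemma gives $|\mu|\le\gamma^N$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:rowwise}(2).}
By Lemma~\ref{lem:peel}, removing indices greedily decides whether a given $\lambda$ is a mode. This requires at most $n^2$ linear systems \eqref{eq:removable}, whose coefficients are affine in $\lambda$ and do not depend on earlier solutions.

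First run the procedure over $\mathbb Q(\lambda)$. If it stops at a nonempty set $I$, then the systems for $I$ are unsolvable for all but finitely many $\lambda\in\C$, so $\lambda_*=\infty$. Otherwise, every mode is a root of a denominator of one of the computed solutions. By Cramer's rule, these denominators have polynomial degree and bit size.

Factor the denominators over $\mathbb Q$, which takes polynomial time \cite{lll}. For each irreducible factor $g$, run the procedure over $\mathbb Q[\lambda]/(g)$. It fails exactly when the roots of $g$ are modes. Finally, apply the Schur--Cohn test to the factors for which it fails. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:rowwise}(3).}
Here $N=1$, $d=n$, $\Psi=A_K$ and $\Gamma=H_1=B(\theta)$. We replace Step~2 in the proof of Theorem~\ref{thm:main} by a shorter computation.

By the proof of Theorem~\ref{thm:fullrank}, no root of $\chi_1$ is a complex uncontrollable mode. Choose the matrices $R_\lambda$ of Lemma~\ref{lem:peel} at these roots, with $R_{\bar\lambda}=\overline{R_\lambda}$. Absorbing the feedback $K$ and interpolating, we obtain real matrix polynomials $R_x$ and $R_u$ such that
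\[
Y(z)=(zI-A_K)R_x(z)-B(\theta)R_u(z)
\]
is unipotent at every root of $\chi_1$, for every $\theta$. Then $(I-Y)^n$ vanishes at these roots, so $(I-Y)^{n^2}\equiv0\bmod\chi_1$. Put
\[
y=\sum_{j<n^2}(I-Y)^j\,\Pi\eta\ \bmod\chi_1 .
\]
We have $Yy\equiv\Pi\eta$, that is, $\Pi\eta+BR_uy\equiv(zI-A_K)R_xy\bmod\chi_1$. Evaluate at $A_K$ and multiply by $\Pi$. This shows that $w=eR_uy$ satisfies \eqref{eq:cancel}.

Each multiplication by $I-Y$ modulo $\chi_1$ requires the products of $B(\theta)$ with at most $n$ available vectors. Each such product takes one probe \eqref{eq:probe}, of length $n+1$. So $w$ is available after $O(n^4)$ steps, and Step~3 completes the construction. \qed

\end{document}
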